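\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\def\var{\mathrm{var}}
\def\dif{\mathrm{d}}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\begin{document}

\begin{center}
{\Large Model-robust inference for hazard ratios with arbitrary ties:\\ From fixed grids to sharp uniform bounds}

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
For survival data with tied event times, sandwich variance estimators have been justified on a fixed time grid with large risk sets, and the exact partial likelihood estimator has not been covered. We give a finite-sample theory which assumes no regression model and allows any distribution of the observed time, whether discrete, continuous, mixed, or changing with the sample size. Let $m$ be the expected number of events, and let $L\le\log(1+2m)$ be the expected final value of the Nelson--Aalen estimator. With bounded, nondegenerate covariates, the Breslow--Peto, weighted Mantel--Haenszel, pooled logistic, and exact partial likelihood estimators are linear up to an error of order $(1+L)/m$. Their model-robust Wald statistics are within Kolmogorov distance $C(1+L)/\sqrt m$ of the standard normal distribution. This order is attained, logarithm included. We also obtain a reweighted Breslow--Peto estimator which is efficient in the probability ratio model. In contrast with survival data, for many sparse 2 by 2 tables the conditional likelihood estimator admits no consistent model-robust variance estimator.

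\section{Introduction}

Ties are common in recorded survival times, and proportional hazards models rarely hold exactly. Ties are usually handled by Cox's (1972) exact partial likelihood, by the approximations of Breslow (1974), Peto (1972), and Efron (1977), or by pooled logistic regression with an intercept for each event time. Misspecification is usually handled by a sandwich variance estimator, introduced for continuous time by Lin \& Wei (1989).

Tan (2019) treated the two problems together. His Propositions 6 and 7 establish asymptotic normality and consistent model-robust variance estimation for the two-sample Breslow--Peto and weighted Mantel--Haenszel estimators, and Tan (2023) extends these results to regression. They concern a fixed grid $t_1<\cdots<t_J$, with the probability of surviving beyond $t_J$ bounded away from 0. Three questions are left open in Section 3.2 of Tan (2019). Can the condition on the survival probability be dropped? Does the model-robust variance estimator for the weighted Mantel--Haenszel estimator remain valid in the continuous-time limit? And how can model-robust inference be based on the exact partial likelihood estimator?

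Other theory for ties assumes that a model is correct. Prentice \& Kalbfleisch (2003) proved asymptotic normality of the Breslow--Peto estimator in a probability ratio model with mixed discrete and continuous time. Cho et al.~(2025) studied grouped data from a continuous-time Cox model, with interval lengths shrinking at prescribed rates. The closest recent work is Baer (2026), who showed that the exact partial likelihood estimator is asymptotically normal, efficient, and equivalent to a profiled score estimator, provided that Cox's model holds and the event time has finitely many atoms. Unrestricted follow-up in a correct continuous-time model is treated in Andersen \& Gill (1982, Section 4).

We answer the three questions by one result, Proposition~\ref{pro:main}, for the estimators in Table~\ref{tab:list}. First, the grid and the condition on the survival probability are removed. The result is a finite-sample bound whose constant does not depend on the distribution of the observed time, so that rare events, infinitely many atoms, and grids changing with the sample size are all allowed. The two model-robust variance estimators of Tan (2019) are valid in this generality without modification. Second, the exact partial likelihood estimator is covered under misspecification, with a variance estimator which involves no sums over subsets. It agrees with the pooled logistic estimator to first order, however many intercepts the latter fits. Third, we determine the accuracy of the normal approximation. Its worst-case order is $\log m/\sqrt m$, where $m$ is the expected number of events, and the logarithm is needed even for the usual Cox estimator in two samples without ties.

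Two further results complement the main one. The optimal weights for the probability ratio model in Tan (2019, Proposition 3) depend on unknown hazards. We show that their efficiency is achieved by a feasible estimator for survival data on any time scale. On the negative side, for many sparse $2\times2$ tables the third question has no solution, because the variance of the conditional likelihood estimator cannot be consistently estimated under misspecification.

\begin{table}[h]
\caption{Estimators covered by Proposition~\ref{pro:main}}\label{tab:list}
\small
\begin{center}
\begin{tabular}{lll}\hline
Estimator & Working model & Kernel used\\ \hline
Breslow--Peto (BP) & probability ratio & (\ref{eq:kBP})\\
weighted Mantel--Haenszel (wMH) & odds ratio & (\ref{eq:kMH})\\
pooled logistic regression (LR) & odds ratio & (\ref{eq:kLR})\\
exact partial, or conditional, likelihood (CML) & odds ratio & (\ref{eq:kLR}), through Proposition~\ref{pro:compare}\\
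reweighted Breslow--Peto (rBP) & probability ratio & (\ref{eq:kRBP})\\ \hline
\end{tabular}
\end{center}
\end{table}

Throughout, $|\cdot|$ is the Euclidean norm of a vector or array, $b^{\otimes2}=bb^\T$, and $\Phi$ is the standard normal distribution function. Proofs are collected in the Supplement.

\section{Analysis of 2 by 2 tables}\label{sec:tables}

\subsection{Point estimation}

Consider one stratum of $n$ individuals with binary responses $D_i$ and covariate vectors $X_i$. A $2\times2$ table is the case where $X_i$ equals a fixed vector at the first factor level and 0 at the second. Let $d=\sum_iD_i$ and $w_i=\exp(X_i^\T\beta)$. In the odds ratio model, the conditional score given $d$ is $\sum_i(D_i-\mu_i)X_i$, where $\mu_i$ is the probability that $i$ belongs to a subset of size $d$ drawn with probability proportional to the product of its $w_i$'s. The unconditional score, with the intercept profiled out, is $\sum_i(D_i-p_i)X_i$, where
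\begin{align}
p_i=\frac{\alpha w_i}{1-\alpha+\alpha w_i},\qquad \alpha\in[0,1]\text{ determined by }\sum_{i=1}^np_i=d. \label{eq:fitted}
\end{align}

\begin{pro}\label{pro:compare}
Let $\rho=\max_iw_i/\min_iw_i$. For all $n\ge1$ and $0\le d\le n$,
\[
\sum_{i=1}^n|\mu_i-p_i|\le2(\rho-1)\,d(n-d)/n^2 .
\]
\end{pro}

The approximation of $\mu_i$ by $p_i$ is due to H\'ajek (1964), and was applied to conditional logistic regression by Arratia et al.~(2005). The elementary bound above serves as a tool in Section~\ref{sec:survival}. What matters there is that it holds for every $d$ and is at most a constant times $d/n$.

\subsection{Variance estimation}

Suppose that there are $J$ independent tables, where the $j$th consists of independent binomial counts $n_{11j}$ and $n_{21j}$ with fixed sizes $N_1,N_2$ and probabilities $p_{11j},p_{21j}$. Letting $J\to\infty$ gives Setting II of Tan (2019). Let $\hat\beta^{(c)}$ be the conditional likelihood estimator of a common log odds ratio. The true odds ratios may vary with $j$, and the target $\bar\beta_J$ is the zero of the expected conditional score.

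\begin{pro}\label{pro:impossible}
Fix any $N_1,N_2\ge1$. There are no statistics $\hat\sigma^2_J$, computed from the first $J$ tables, such that $\hat\sigma_J^2\to\sigma^2$ in probability whenever the pairs $(p_{11j},p_{21j})$ stay in a compact subset of $(0,1)^2$ and $J^{1/2}(\hat\beta^{(c)}-\bar\beta_J)$ converges in distribution to $\mathrm N(0,\sigma^2)$ with $\sigma^2>0$.
\end{pro}

For the weighted Mantel--Haenszel estimator, such statistics exist as soon as $N_1,N_2\ge2$ (Tan 2019, Proposition 2). The obstacle for conditional likelihood disappears with survival data, where the tables are formed from nested risk sets and few events can fall in small tables.

\section{Survival analysis}\label{sec:survival}

Let $O_1,\ldots,O_N$, with $N\ge2$, be independent copies of $O=(Y,\delta,X(\cdot))$. Here $Y\ge0$ is the observed time, $\delta$ is the event indicator, and $X(t)\in\mathbb R^q$ is a jointly measurable covariate process with $|X(t)|\le B$. The two-sample problem of Tan (2019) has $X(t)=x(t)1\{Z=1\}$ for a group label $Z\in\{1,2\}$. All targets are defined from the distribution of $O$, which may depend on $N$. Independent censoring is needed only for their interpretation.

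Denote $\pi=P(\delta=1)>0$, $S(t)=P(Y\ge t)$, $D(t)=1\{Y=t,\delta=1\}$, and $\xi(t)=(D(t),X(t))$. Let $Q_t$ be the distribution of $\xi(t)$ given $Y\ge t$. In the sample, let $I_{ij}=1\{Y_i\ge Y_j\}$, $n_j=\sum_iI_{ij}$, and $X_j=X_j(Y_j)$. Let $\hat Q_j$ be the empirical distribution of $\xi_i(Y_j)$ over the $n_j$ individuals with $I_{ij}=1$. Our bounds involve only
\[
m=N\pi\qquad\text{and}\qquad L=E(\hat L),\quad\text{where }\hat L=\sum_{j=1}^N\frac{\delta_j}{n_j}.
\]
Thus $\hat L$ is the final value of the pooled Nelson--Aalen estimator. For every distribution,
\begin{align}
L\le\log(1+2m). \label{eq:L}
\end{align}
In addition, $L\le J$ on a grid of $J$ times, and $L\le1/p_0$ if $S(Y)\ge p_0$ whenever $\delta=1$.

\subsection{Point estimation}

We study estimating functions and their population versions of the form
\begin{align}
U(\beta)=\sum_{j=1}^N\delta_j\,k(X_j;\hat Q_j,\beta),\qquad u(\beta)=E\{\delta\,k(X(Y);Q_Y,\beta)\}, \label{eq:U}
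\end{align}
where $k$ takes values in $\mathbb R^q$ and is called the kernel. Write $Q(f)$ for the mean of a function $f$ of $(D,X)$ under $Q$, and let $w(x)=\exp(x^\T\beta)$ and $w=w(X)$. The kernels of interest are
\begin{align}
k^{\rm BP}&=x-Q(wX)/Q(w), \label{eq:kBP}\\
k^{\rm wMH}&=Q\{(1-D)w(x-X)\}/Q(w), \label{eq:kMH}\\
k^{\rm LR}&=x-Q(vX)/Q(v), &v&=w/(1-\alpha+\alpha w), \label{eq:kLR}\\
k^{\rm rBP}&=\omega(p(x))\left[x-\frac{Q\{\omega(p(X))wX\}}{Q\{\omega(p(X))w\}}\right], &p(x)&=w(x)Q(D)/Q(w). \label{eq:kRBP}
\end{align}
In (\ref{eq:kLR}), $\alpha=\alpha(Q,\beta)\in[0,1]$ solves $Q(\alpha v)=Q(D)$. In (\ref{eq:kRBP}), $\omega$ is a fixed, positive, infinitely differentiable function on $\mathbb R$, to be chosen in Section~\ref{sec:pr}.

The first two kernels give the estimating functions of Tan (2019, 2023). The third gives the sum, over event times, of the profiled scores $\sum_i(D_i-p_i)X_i$ of Section~\ref{sec:tables}. The exact partial likelihood score $U^{\rm CML}$ is the corresponding sum of conditional scores. By Proposition~\ref{pro:compare}, for every data set,
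\begin{align}
|U^{\rm CML}(\beta)-U^{\rm LR}(\beta)|\le2Be^{2B(B+1)}\hat L\qquad\text{for }|\beta|\le B+1. \label{eq:CML-LR}
\end{align}

The kernels enter our theory only through a smoothness property, stated in terms of linear functional derivatives (e.g., Jourdain \& Tse 2021). Let $Q$ range over all distributions on $\{0,1\}\times\{|x|\le B\}$, and let $|\beta|\le B+1$. Consider a jointly measurable, array-valued function $\kappa(Q,\beta)$, possibly with further arguments such as $x$. We call $\kappa$ \emph{smooth of order} 0 if it is bounded, uniformly in all arguments. We call it smooth of order $r\ge1$ if it is bounded and there are functions $\dot\kappa(\xi;Q,\beta)$ and $\partial\kappa(Q,\beta)$, smooth of order $r-1$, such that $\int\dot\kappa(\xi;Q,\beta)\,Q(\dif\xi)=0$ and
\[
\frac{\dif}{\dif s}\kappa(Q^s,\beta^s)=\int\dot\kappa(\xi;Q^s,\beta^s)\,(Q^1-Q^0)(\dif\xi)+\partial\kappa(Q^s,\beta^s)(\beta^1-\beta^0)
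\]
along every segment $(Q^s,\beta^s)=(1-s)(Q^0,\beta^0)+s(Q^1,\beta^1)$, $0\le s\le1$. A kernel is \emph{regular} if it is smooth of order 3, and $K$ then denotes a common bound for all the functions involved. From now on, $C$ denotes a constant which depends only on $(q,B,K)$ and may change between occurrences.

\begin{pro}\label{pro:regular}
The kernels (\ref{eq:kBP})--(\ref{eq:kRBP}) are regular, with $K$ depending only on $(q,B)$ and, for (\ref{eq:kRBP}), on $\omega$.
\end{pro}

The bounds hold up to the boundary $Q(D)=0$, which corresponds to continuous time, and the boundary $Q(D)=1$, where a whole risk set fails at once.

Suppressing $\beta$, define the influence function and its sample version by
\begin{align}
g(O)&=\delta\,k(X(Y);Q_Y)+E\left\{\frac{\tilde\delta\,1\{Y\ge\tilde Y\}}{S(\tilde Y)}\,\dot k(\tilde X(\tilde Y),\xi(\tilde Y);Q_{\tilde Y})\,\middle|\,O\right\}, \label{eq:g}\\
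\hat g_i&=\delta_i\,k(X_i;\hat Q_i)+\sum_{j=1}^N\frac{\delta_jI_{ij}}{n_j}\,\dot k(X_j,\xi_i(Y_j);\hat Q_j), \label{eq:ghat}
\end{align}
where $(\tilde Y,\tilde\delta,\tilde X)$ is an independent copy of $O$. Let $g_i=g(O_i)$ and $R=U-\sum_ig_i$.

\begin{pro}\label{pro:linear}
For a regular kernel, any $|\beta|\le B+1$, and any distribution of $O$, we have $E(g_i)=u(\beta)$ and
\[
|E(R)|\le CL,\qquad E|R-E(R)|^2\le CL,\qquad E\sum_{i=1}^N|\hat g_i-g_i|^2\le CL.
\]
\end{pro}

The number of event times does not appear. The reason is that, for nested risk sets, the squared effects of one individual on the residual $\hat g_i$ of another add up to at most $C\hat L$ over all pairs, in every data set.

\subsection{Variance estimation}

Let $\bar\beta$ be a zero of $u$. With all functions evaluated at $\bar\beta$, define
\[
H=-E\{\delta\,\partial k(X(Y);Q_Y)\},\qquad G=E(g_1^{\otimes2}),\qquad V=N^{-1}H^{-1}GH^{-\T}.
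\]
Given an estimator $\hat\beta$, the model-robust variance estimator is
\[
\hat V=\hat H^{-1}(\hat\beta)\,\hat G(\hat\beta)\,\hat H^{-\T}(\hat\beta),\qquad \hat H(\beta)=-\frac{\partial U(\beta)}{\partial\beta^\T},\quad \hat G(\beta)=\sum_{i=1}^N\hat g_i^{\otimes2}(\beta).
\]
The following is our main result. The function $U^*$ may be $U$ itself or, by (\ref{eq:CML-LR}) and after enlarging $K$, the exact partial likelihood score.

\begin{pro}\label{pro:main}
Let the kernel be regular, and assume that $u(\bar\beta)=0$, $|\bar\beta|\le B$, and $|H^{-1}|\le B/\pi$. Let $U^*$ be an estimating function, continuous in $\beta$, with $|U^*(\beta)-U(\beta)|\le K\hat L$ for $|\beta|\le B+1$. Put $\eta=(1+L)/\sqrt m$.

(i) There are $r_0>0$, depending only on $(q,B,K)$, and an event $\mathcal E$ with $P(\mathcal E^c)\le C\eta^2$, on which $U^*$ has a zero within distance $r_0$ of $\bar\beta$ and every such zero is within $r_0/4$.

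(ii) Let $\hat\beta$ be any estimator which equals one of these zeros on $\mathcal E$. Then
\[
E\left\{1_{\mathcal E}\Big|\hat\beta-\bar\beta-\frac1N\sum_{i=1}^NH^{-1}g_i\Big|\right\}\le C\,\frac{1+L}m,\qquad E\big\{1_{\mathcal E}\,m|\hat V-V|\big\}\le C\eta .
\]

(iii) If also $|G^{-1}|\le B/\pi$, then, however the statistic is defined outside $\mathcal E$,
\[
\sup_{c\ne0}\ \sup_{z}\left|P\left\{\frac{c^\T(\hat\beta-\bar\beta)}{(c^\T\hat Vc)^{1/2}}\le z\right\}-\Phi(z)\right|\le C\,\frac{1+L}{\sqrt m}\le C\,\frac{1+\log(1+2m)}{\sqrt m}.
\]
\end{pro}

The conditions on $H$ and $G$ ask for nondegeneracy per expected event. For a fixed distribution they reduce to nonsingularity, which is implicit in any Wald procedure. Given these conditions, the only requirement for asymptotically valid inference along a sequence of distributions is $m\to\infty$.

\begin{rem}\label{rem:roots}
For BP, LR, CML, and two-sample wMH, the estimating function is the gradient of a concave function; see Tan (2019, Section 2.1) for wMH. Its zeros form a convex set, which on $\mathcal E$ cannot cross the shell $r_0/4<|\beta-\bar\beta|\le r_0$. Hence $\hat\beta$ can be any global maximizer. For wMH with general covariates and for rBP, the proposition concerns local zeros.
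\end{rem}

The first two questions in the Introduction are answered as follows.

\begin{cor}\label{cor:two-sample}
In the two-sample problem, $\hat V$ for the BP and wMH kernels equals, respectively, $N^{-1}\hat V^{(w2)}$ and $N^{-1}\hat\Sigma^{(w2)}$ in Propositions 6 and 7 of Tan (2019), computed from the tables at the observed event times and evaluated at the point estimates. Proposition~\ref{pro:main} therefore applies to these variance estimators on any grid, in continuous or mixed time, and without a lower bound on the survival probability.
\end{cor}

For the third question, let $\hat p_i(t)$ be the fitted probabilities (\ref{eq:fitted}) in the risk set at an observed event time $t$. Let $\bar X(t)$ be the mean of $X_i(t)$ in that risk set, with weights $\hat p_i(t)\{1-\hat p_i(t)\}$. The sums over $t$ below run over the distinct event times, omitting a time at which the whole risk set fails.

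\begin{cor}\label{cor:exact}
Suppose that the conditions of Proposition~\ref{pro:main} hold for the LR kernel. Then its conclusions hold for both the exact partial likelihood estimator and the pooled logistic estimator, with
\begin{align*}
\hat g_i&=\sum_{t\le Y_i}\{D_i(t)-\hat p_i(t)\}\{X_i(t)-\bar X(t)\},\\
\hat H&=\sum_t\sum_{i:Y_i\ge t}\hat p_i(t)\{1-\hat p_i(t)\}\{X_i(t)-\bar X(t)\}^{\otimes2}.
\end{align*}
As $m\to\infty$, the two estimators differ by $O_p\{(1+L)/m\}$. If Cox's model holds, with proportional odds at the atoms and proportional hazards elsewhere, then $\bar\beta$ is the true coefficient.
\end{cor}

This variance estimator requires one monotone scalar equation per event time. The corollary also bears on the concern in Tan (2019, 2023) that unconditional maximum likelihood may be unreliable with many time intervals. For pooled logistic regression, the cost of the intercepts is of order at most $\log m/m$, even with one intercept per event.

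Next we show that the rates cannot be improved. For $0\le\tau\le1/4$, let $X=\pm1$ with equal probabilities, let $Y$ be uniform on $(0,1)$ independently of $X$, and let
\begin{align}
P(\delta=1\mid X,Y)=\begin{cases}1/2+X/4,&\tau<Y\le1/2,\\ 1/2-X/4,&1/2<Y<1-\tau,\\ 0,&\text{otherwise}.\end{cases} \label{eq:example}
\end{align}
This is a two-sample problem in which the hazard ratio changes from 3 to $1/3$. There are no ties, so BP, wMH, and CML all reduce to the usual Cox estimator $\hat\beta$.

\begin{pro}\label{pro:sharp}
Under (\ref{eq:example}), the conditions of Proposition~\ref{pro:main} hold for the BP kernel with $B=1$ and $\bar\beta=0$. Uniformly in $N$ and $\tau$, we have $L=\frac12\log\min(N,1/\tau)+O(1)$, $E(R)=L/2+O(1)$, and
\[
P(\hat\beta\le\bar\beta)=\frac12-\frac{\Phi'(0)\,L}{2\sqrt m}+O\left(\frac{1+\sqrt L}{\sqrt m}\right).
\]
\end{pro}

Taking $z=0$ shows that the bound in Proposition~\ref{pro:main}(iii) has the right order for all $L$ between a large constant and $\frac12\log N$. No other standard error can remove this error, because it comes from the median bias of $\hat\beta$.

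\begin{rem}
The proofs of Propositions~\ref{pro:linear} and \ref{pro:main} use only two properties of the order of time: it is transitive, and two times preceding a common time are comparable. The bounds in terms of $L$ thus hold for stratified data, with $Y$ read as the pair (stratum, time) and risk sets formed within strata. Only (\ref{eq:L}) changes, to $L\le J\log(1+2m/J)$ for $J$ strata. We do not treat unbounded covariates, growing dimension, or Efron's approximation.
\end{rem}

\subsection{Probability ratio inference}\label{sec:pr}

Suppose now that $X(t)$ is a function of $t$ and baseline variables $Z$, and that the probability ratio model holds with an arbitrary baseline measure $\Lambda_0$:
\begin{align}
P(Y\in\dif t,\delta=1\mid Z)=P(Y\ge t\mid Z)\,w_t\,\Lambda_0(\dif t),\qquad w_t=\exp\{X^\T(t)\gamma^*\}. \label{eq:pr-model}
\end{align}
Assume that $|\gamma^*|\le B$ and that the hazard probabilities $p_t=w_t\Lambda_0(\{t\})$ are at most a constant $\bar p<1$. In (\ref{eq:kRBP}), choose $\omega(p)=1/(1-p)$ for $0\le p\le\bar p$. Call a kernel \emph{centered} if $Q\{w\,k(X;Q,\beta)\}=0$ for all $(Q,\beta)$. The BP and rBP kernels are centered. Let $\bar x_t$ be the mean of $X(t)$ given $Y\ge t$, weighted by $w_t/(1-p_t)$, and let
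\[
\mathcal I=E\int1\{Y\ge t\}\{X(t)-\bar x_t\}^{\otimes2}\frac{w_t}{1-p_t}\,\Lambda_0(\dif t).
\]

\begin{pro}\label{pro:efficient}
Under the preceding assumptions, $u(\gamma^*)=0$ for every regular centered kernel. For the rBP kernel, $H=G=\mathcal I$. For every regular centered kernel with nonsingular $H$, the matrix $\mathcal I$ is nonsingular and $H^{-1}GH^{-\T}\ge\mathcal I^{-1}$.
\end{pro}

Proposition~\ref{pro:main} then gives a uniform normal approximation for the rBP estimator with variance $N^{-1}\mathcal I^{-1}$. If its conditions hold for both BP and rBP, part (i) shows that the rBP zero nearest to the Breslow--Peto estimate can be used.

On a finite grid, $\mathcal I$ is the Fisher information for $\gamma$ in the log-linear Bernoulli likelihood after elimination of the intercepts. For two samples, in the notation of Tan (2019),
\[
\mathcal I=\sum_{j=1}^J\frac{P_{1j}P_{2j}\,p_{11j}}{P_{1j}\phi_j(\gamma^*)p_{22j}+P_{2j}p_{12j}}\,x_jx_j^\T ,
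\]
which is the information obtained with his infeasible weights $q_j^\ddag$. The gain can be large. Suppose that a binary covariate is independent of $(Y,\delta)$. The ratio of the BP variance to the rBP variance is then $E(1-p_Y\mid\delta=1)\,E\{(1-p_Y)^{-1}\mid\delta=1\}$. It equals $3.025$ if half of the events occur in continuous time and half at an atom with hazard probability $0.9$.

\vspace{.2in}
\centerline{\bf\Large References}
\begin{description}\addtolength{\itemsep}{-.08in}
\item Andersen, P.K. and Gill, R.D. (1982) Cox's regression model for counting processes: A large sample study, {\em Annals of Statistics}, 10, 1100--1120.
\item Arratia, R., Goldstein, L., and Langholz, B. (2005) Local central limit theorems, the high-order correlations of rejective sampling and logistic likelihood asymptotics, {\em Annals of Statistics}, 33, 871--914.
\item Baer, B.R. (2026) Semiparametric efficient estimation of the Cox regression coefficient when there can be ties, arXiv:2608.11399.
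\item Boucheron, S., Lugosi, G., and Massart, P. (2013) {\em Concentration Inequalities}, Oxford University Press.
\item Breslow, N.E. (1974) Covariance analysis of censored survival data, {\em Biometrics}, 30, 89--99.
\item Chen, L.H.Y. and Shao, Q.-M. (2007) Normal approximation for nonlinear statistics using a concentration inequality approach, {\em Bernoulli}, 13, 581--599.
\item Cho, Y., Hong, Y., and Du, P. (2025) An accurate computational approach for partial likelihood using Poisson-binomial distributions, arXiv:2502.18715.
\item Cox, D.R. (1972) Regression models and life tables (with discussion), {\em Journal of the Royal Statistical Society}, Ser.~B, 34, 187--220.
\item Efron, B. (1977) The efficiency of Cox's likelihood function for censored data, {\em Journal of the American Statistical Association}, 72, 557--565.
\item H\'ajek, J. (1964) Asymptotic theory of rejective sampling with varying probabilities from a finite population, {\em Annals of Mathematical Statistics}, 35, 1491--1523.
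\item Jourdain, B. and Tse, A. (2021) Central limit theorem over non-linear functionals of empirical measures with applications to the mean-field fluctuation of interacting particle systems, arXiv:2002.01458.
\item Lin, D.Y. and Wei, L.J. (1989) The robust inference for the Cox proportional hazards model, {\em Journal of the American Statistical Association}, 84, 1074--1078.
\item Peto, R. (1972) Discussion of Cox (1972), {\em Journal of the Royal Statistical Society}, Ser.~B, 34, 205--207.
\item Prentice, R.L. and Kalbfleisch, J.D. (2003) Mixed discrete and continuous Cox regression model, {\em Lifetime Data Analysis}, 9, 195--210.
\item Shao, Q.-M. and Zhang, Z.-S. (2022) Berry--Esseen bounds for multivariate nonlinear statistics with applications to M-estimators and stochastic gradient descent algorithms, {\em Bernoulli}, 28, 1548--1576.
\item Tan, Z. (2019) Analysis of odds, probability, and hazard ratios: From 2 by 2 tables to two-sample survival data, arXiv:1911.10682.
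\item Tan, Z. (2023) Consistent and robust inference in hazard probability and odds models with discrete-time survival data, {\em Lifetime Data Analysis}, 29; arXiv:2012.03451.
\end{description}

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{\Roman{section}}
\begin{center}{\Large Supplementary Material}\end{center}

\section{Preliminary results}

We use two published inequalities for functions of independent variables $O_1,\ldots,O_N$. The Efron--Stein inequality (Boucheron et al.~2013, Theorem 3.1) gives
\begin{align}
E|f-Ef|^2\le\sum_lE|f-f_l|^2 \label{eq:ES}
\end{align}
for square-integrable $f$ and $f_l$, where $f_l$ does not depend on $O_l$. Next, let $W=\sum_l\zeta_l$, where $\zeta_l$ is a mean-zero function of $O_l$ and $\sum_lE\zeta_l^2=1$. Let $\Delta$ be a function of all the variables, and $\Delta_l$ a function of those other than $O_l$. Theorem 2.1 of Chen \& Shao (2007) gives
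\begin{align}
\sup_z|P(W+\Delta\le z)-\Phi(z)|\le6.1\sum_lE|\zeta_l|^3+E|W\Delta|+\sum_lE|\zeta_l(\Delta-\Delta_l)|. \label{eq:CS}
\end{align}

Let $\|Q'-Q\|\le2$ be the total mass of $|Q'-Q|$, and let $[\xi]$ be the point mass at $\xi$. The first lemma uses one-at-a-time replacement, as in Jourdain \& Tse (2021).

\begin{lem}\label{lem:taylor}
Let $\kappa$ be smooth of order 2 with bound $K$, and fix all arguments other than $Q$.

(i) $|\kappa(Q')-\kappa(Q)|\le K\|Q'-Q\|$, and
$\big|\kappa(Q')-\kappa(Q)-\int\dot\kappa(\xi;Q)(Q'-Q)(\dif\xi)\big|\le K\|Q'-Q\|^2$.

(ii) Let $\hat Q$ be the empirical distribution of $\xi_1,\ldots,\xi_n$, of which at most two are fixed and the others are independent draws from $Q$. Then $|E\kappa(\hat Q)-\kappa(Q)|\le8K/n$.
\end{lem}

\begin{proof}
For (i), integrate the derivative along the segment from $Q$ to $Q'$. The second inequality uses the first one for $\dot\kappa$, for which order 1 suffices. For (ii), pass from $Q$ to $\hat Q$ through the measures $n^{-1}\{\sum_{i\le l}[\xi_i]+(n-l)Q\}$, $l=0,\ldots,n$. Step $l$ adds $([\xi_l]-Q)/n$. If $\xi_l$ is fixed, $\kappa$ changes by at most $2K/n$. Otherwise, the linear term in (i) has conditional mean 0 given the earlier points, and the remainder is at most $4K/n^2$.
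\end{proof}

A superscript $-l$ means that a statistic is computed without individual $l$. Let $\hat m=\sum_j\delta_j$ and
\[
a_i=\delta_i+\sum_j\frac{\delta_jI_{ij}}{n_j},\qquad b_{il}=\frac{\delta_iI_{li}}{n_i}+\frac{\delta_lI_{il}}{n_l}+\sum_j\frac{\delta_jI_{ij}I_{lj}}{n_j^2}.
\]

\begin{lem}\label{lem:delete}
For every data set, $\sum_ia_i^2\le6\hat m$ and $\sum_{i,l}b_{il}^2\le12\hat L$, the terms $i=l$ included. For a regular kernel,
\begin{align*}
|U-U^{-l}-\hat g_l|+|\hat L-\hat L^{-l}|&\le Cb_{ll}, & |\hat g_i-\hat g_i^{-l}|&\le Cb_{il}\quad(i\ne l),\\
|\hat H-\hat H^{-l}|&\le Ca_l, & |\hat g_i(\beta)-\hat g_i(\beta')|&\le Ca_i|\beta-\beta'|,
\end{align*}
and $|\hat H(\beta)-\hat H(\beta')|\le C\hat m|\beta-\beta'|$.
\end{lem}

\begin{proof}
If $Y_{j'}\ge Y_j$, then $\sum_iI_{ij}I_{ij'}=n_{j'}$. Also $\sum_{j'}\delta_{j'}I_{j'j}\le n_j$. Expanding the squares and ordering each pair $(j,j')$ by time, we obtain
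\begin{align*}
\sum_i\Big(\sum_j\frac{\delta_jI_{ij}}{n_j}\Big)^2&\le2\sum_j\frac{\delta_j}{n_j}\sum_{j'}\delta_{j'}I_{j'j}\le2\hat m,\\
\sum_{i,l}\Big(\sum_j\frac{\delta_jI_{ij}I_{lj}}{n_j^2}\Big)^2&\le2\sum_j\frac{\delta_j}{n_j^2}\sum_{j'}\delta_{j'}I_{j'j}\le2\hat L.
\end{align*}
Together with $\sum_{i,l}\delta_iI_{li}/n_i^2=\hat L$, these give the first two bounds.

Let $j\ne l$. Deleting $l$ affects $(n_j,\hat Q_j)$ only if $I_{lj}=1$. In that case $n_j\ge2$, the factor $1/n_j$ changes by at most $2/n_j^2$, and
\[
\hat Q_j^{-l}-\hat Q_j=\frac{\hat Q_j-[\xi_l(Y_j)]}{n_j-1},\qquad\|\hat Q_j^{-l}-\hat Q_j\|\le\frac4{n_j}.
\]
Lemma~\ref{lem:taylor}(i) and the centering of $\dot k$ then give
\[
\big|k(X_j;\hat Q_j)-k(X_j;\hat Q_j^{-l})-\dot k(X_j,\xi_l(Y_j);\hat Q_j)/n_j\big|\le C/n_j^2.
\]
Multiply by $\delta_jI_{lj}$ and sum over $j\ne l$. The remaining summand of $U$ is the first term of $\hat g_l$, and the term $j=l$ in (\ref{eq:ghat}) is at most $K\delta_l/n_l$. This proves the bound for $U$. The bound for $\hat L$ follows from the change in $1/n_j$.

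In $\hat g_i$ with $i\ne l$, the first term changes by at most $C\delta_iI_{li}/n_i$. The deleted term $j=l$ is at most $K\delta_lI_{il}/n_l$, and every other term changes by at most $C\delta_jI_{ij}I_{lj}/n_j^2$. In $\hat H=-\sum_j\delta_j\partial k(X_j;\hat Q_j)$, the deleted term is at most $K\delta_l$, and every other term changes by at most $C\delta_jI_{lj}/n_j$. The two Lipschitz bounds hold because $k$, $\dot k$, and $\partial k$ have bounded derivatives in $\beta$.
\end{proof}

Let $F(\dif t)=P(Y\in\dif t,\delta=1)$, $\dif\Lambda=\dif F/S$, $\Lambda(y)=\int_{t\le y}\dif\Lambda$, and $\epsilon(t)=\min[1,1/\{NS(t)\}]$.

\begin{lem}\label{lem:moments}
(i) $(1-e^{-1})\epsilon(Y_1)\le E(1/n_1\mid O_1)\le\epsilon(Y_1)$. Hence $L\le N\int\epsilon\,\dif F\le2L$. Inequality (\ref{eq:L}) and the two bounds following it hold.

(ii) $N\,E\big(\int_{t\le Y}\epsilon\,\dif\Lambda\big)^2\le4L$.

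(iii) For a regular kernel, $E|g_1|^r\le C\pi$ for $r=1,\ldots,4$.
\end{lem}

\begin{proof}
(i) Given $O_1$, the variable $n_1-1$ is binomial with parameters $N-1$ and $S=S(Y_1)$. Thus
\begin{align}
E(1/n_1\mid O_1)=\{1-(1-S)^N\}/(NS), \label{eq:recip}
\end{align}
and the numerator lies between $(1-e^{-1})\min(1,NS)$ and $\min(1,NS)$. Since $L=NE(\delta_1/n_1)$, the comparison with $N\int\epsilon\,\dif F$ follows, and so does $L\le1/p_0$. Each distinct event time contributes at most 1 to $\hat L$, which gives $L\le J$. If events are listed from last to first, the $r$th has $n_j\ge r$. Hence $\hat L\le\sum_{r\le\hat m}1/r\le\log(1+2\hat m)$, and Jensen's inequality gives (\ref{eq:L}).

(ii) We use $\int_{t\ge s}S\,\dif\Lambda=\int_{t\ge s}\dif F\le S(s)$. By ordering the two variables of integration,
\[
E\Big(\int_{t\le Y}\epsilon\,\dif\Lambda\Big)^2\le2\int\epsilon(s)\Big\{\int_{t\ge s}S\,\dif\Lambda\Big\}\Lambda(\dif s)\le2\int\epsilon\,\dif F.
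\]

(iii) Similarly, $E\Lambda^r(Y)\le r!\int_{t_1\le\cdots\le t_r}S(t_r)\prod_i\Lambda(\dif t_i)$. Integrating out $t_r,\ldots,t_1$ in turn bounds this by $r!\,\pi$. Finally, $|g(O)|\le K\{\delta+\Lambda(Y)\}$.
\end{proof}

\section{Proofs}

\noindent\textbf{Proof of Proposition~\ref{pro:compare}.}
The cases $d=0$ and $d=n$ are trivial, so let $0<d<n$. For $i\ne l$, let $P_{ab}$ be the probability that the inclusion indicators of $i$ and $l$ equal $a$ and $b$. Their negative covariance is $c_{il}=P_{10}P_{01}-P_{11}P_{00}$. This is a positive multiple of $e_{d-1}^2-e_{d-2}e_d$, where $e_r$ is the $r$th elementary symmetric polynomial of the other $n-2$ weights, taken as 0 if $r<0$ or $r>n-2$. Hence $c_{il}\ge0$ by Newton's inequalities. Because the subset has a fixed size, $\sum_{l\ne i}c_{il}=\mu_i(1-\mu_i)$.

Exchanging $i$ and $l$ shows that $w_lP_{10}=w_iP_{01}$, the identity behind conditional unbiasedness of Mantel--Haenszel estimating functions. It can be written as
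\[
w_l\mu_i(1-\mu_l)-w_i\mu_l(1-\mu_i)=(w_i-w_l)c_{il}.
\]
The left side vanishes for $l=i$. Summing over $l$, with $a=\sum_lw_l(1-\mu_l)$, gives
\[
|\mu_i(a+w_id)-w_id|\le(\max_lw_l-\min_lw_l)\,\mu_i(1-\mu_i).
\]
Let $\tilde p_i=w_id/(a+w_id)$. Since $a+w_id\ge n\min_lw_l$ and $\sum_i\mu_i(1-\mu_i)\le d(n-d)/n$, we obtain $\sum_i|\mu_i-\tilde p_i|\le(\rho-1)d(n-d)/n^2$. The $\tilde p_i$ have the form in (\ref{eq:fitted}) with $\alpha$ replaced by $d/(a+d)$, so the differences $\tilde p_i-p_i$ all have the same sign. Therefore
$\sum_i|\tilde p_i-p_i|=|\sum_i\tilde p_i-d|\le\sum_i|\tilde p_i-\mu_i|$,
and the triangle inequality completes the proof. \hfill$\Box$

\vspace{.1in}
\noindent\textbf{Proof of Proposition~\ref{pro:impossible}.}
We use the standard device of two priors with matching moments. The conditional score of one table is $s(\beta)=n_{11}-\mu(d;\beta)$, where $d=n_{11}+n_{21}$ and $\mu(d;\beta)$ is the conditional mean of $n_{11}$ under log odds ratio $\beta$. Let $\mathcal V$ be the space of polynomials in $p=(p_1,p_2)$ of degree at most $N_1$ in $p_1$ and at most $N_2$ in $p_2$. The expectation $E_p$ of any function of one table belongs to $\mathcal V$.

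Let $n=N_1+N_2$, and let $\nabla^r$ denote the $r$th forward difference in $d$. Newton's formula $\mu(d)=\sum_r\nabla^r\mu(0)\binom dr$ shows that the coefficient of $p_1^{N_1}p_2^{N_2}$ in $E_ps(\beta)$ is $-\nabla^n\mu(0)$. As $\beta\to\infty$, $\mu(d;\beta)$ tends to $\min(d,N_1)$, whose second difference is $-1\{d=N_1-1\}$. Hence $|\nabla^n\mu(0)|\to\binom{n-2}{N_1-1}>0$. Fix $\beta_0$ such that the coefficient is nonzero, and put $f(p)=E_ps(\beta_0)$. Then $f\in\mathcal V$, but $f^2\notin\mathcal V$.

The function $f$ has the sign of the true log odds ratio minus $\beta_0$. We can thus choose a closed square in $(0,1)^2$ and a positive continuous density $\varpi$ on it with $\int f\varpi=0$. Let $h\ne0$ be the residual of $f^2$ after projection onto $\mathcal V$ in $L^2(\varpi)$. For small $\lambda>0$, the functions $\varpi_\pm=(1\pm\lambda h)\varpi$ are densities. They give the same integrals as $\varpi$ on $\mathcal V$, whereas $\int f^2(\varpi_+-\varpi_-)=2\lambda\int h^2\varpi>0$.

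Draw the pairs $(p_{11j},p_{21j})$ independently from $\varpi_+$, or from $\varpi_-$, and condition on them. Almost surely, the averages of all monomials converge to their integrals. The average expected score then converges to a strictly decreasing function which vanishes at $\beta_0$, with a slope $-i_0<0$ there that is the same for both signs. Hence $\bar\beta_J\to\beta_0$. The score of one table and its first two derivatives are bounded. By a Taylor expansion and the Lindeberg theorem, $J^{1/2}(\hat\beta^{(c)}-\bar\beta_J)$ converges to $\mathrm N(0,\sigma_\pm^2)$, where
\[
\sigma^2_\pm=i_0^{-2}\int\{E_ps^2(\beta_0)-f^2(p)\}\,\varpi_\pm(p)\,\dif p>0.
\]
These two values differ, because $E_ps^2(\beta_0)\in\mathcal V$. If $\hat\sigma^2_J$ existed, then by dominated convergence it would tend in probability to $\sigma_+^2$ under one mixture and to $\sigma_-^2$ under the other. But the tables have the same joint distribution under the two mixtures, a contradiction. \hfill$\Box$

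\vspace{.1in}
\noindent\textbf{Proof of Proposition~\ref{pro:regular}.}
The functions $x$, $D$, and $w(x)$ do not involve $Q$ and are smooth of every order. Two operations preserve smoothness of order $r$, by induction on $r$. The first is composition with a function which is infinitely differentiable near the closure of the range of its arguments; this is the chain rule. The second is integration, $\kappa(Q,\beta)=\int a(\xi';Q,\beta)\,Q(\dif\xi')$, for which
\[
\dot\kappa(\xi)=a(\xi)-\kappa+\int\dot a(\xi',\xi)\,Q(\dif\xi'),\qquad\partial\kappa=\int\partial a(\xi')\,Q(\dif\xi').
\]
Since $w$ lies between $e^{-B(B+1)}$ and $e^{B(B+1)}$, all denominators in (\ref{eq:kBP})--(\ref{eq:kRBP}) are bounded away from 0. It only remains to show that $\alpha(Q,\beta)$ is smooth.

Let $f(\alpha,w)=\alpha w/(1-\alpha+\alpha w)$. It increases from 0 to 1 on $0\le\alpha\le1$, with derivative $f_\alpha=w/(1-\alpha+\alpha w)^2$ bounded between positive constants. Hence $Q(f-D)=0$ has a unique solution. The implicit function theorem along a segment gives, for $\xi=(D,x)$,
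\[
\dot\alpha(\xi)=\frac{D-f(\alpha,w(x))}{Q(f_\alpha)},\qquad\partial\alpha=-\frac{Q\{f(1-f)X^\T\}}{Q(f_\alpha)}.
\]
If $\alpha$ is smooth of order $r-1$, then so are these two functions, and hence $\alpha$ is smooth of order $r$. The induction starts because $\alpha$ is bounded. \hfill$\Box$

\vspace{.1in}
\noindent\textbf{Proof of Proposition~\ref{pro:linear}.}
The second term of (\ref{eq:g}) has mean 0, by Fubini's theorem and the centering of $\dot k$ under $Q_t$. Thus $E(g_i)=u(\beta)$.

Condition on $O_1$ and on which individuals are at risk at time $Y_1$. The points of $\hat Q_1$ other than $\xi_1(Y_1)$ are then independent draws from $Q_{Y_1}$. Lemma~\ref{lem:taylor}(ii) gives
\begin{align}
|E(R)|=N\big|E[\delta_1\{k(X_1;\hat Q_1)-k(X_1;Q_{Y_1})\}]\big|\le8KN\,E(\delta_1/n_1)=8KL. \label{eq:bias}
\end{align}

Let $\Gamma^2=\sum_i|\hat g_i-g_i|^2$. We split $E\Gamma^2=NE|\hat g_1-g_1|^2$ into a conditional variance and a squared conditional bias, given $O_1$. By (\ref{eq:ES}) applied conditionally, exchangeability, and Lemma~\ref{lem:delete},
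\[
NE|\hat g_1-E(\hat g_1\mid O_1)|^2\le N\sum_{l\ne1}E|\hat g_1-\hat g_1^{-l}|^2\le CE\sum_{i,l}b_{il}^2\le CL.
\]
For the bias, we claim that
\begin{align}
|E(\hat g_1\mid O_1)-g_1|\le C\delta_1\epsilon(Y_1)+C\int_{t\le Y_1}\epsilon\,\dif\Lambda. \label{eq:gbias}
\end{align}
The bias of the first term of $\hat g_1$, and the conditional mean of the term $j=1$ in (\ref{eq:ghat}), are at most $C\delta_1E(1/n_1\mid O_1)\le C\delta_1\epsilon(Y_1)$, by Lemmas~\ref{lem:taylor}(ii) and \ref{lem:moments}(i).

The other $N-1$ terms have equal conditional means. Consider $j=2$, and condition also on $O_2$, with $Y_2=t\le Y_1$ and $S=S(t)$. Then $n_2-2$ is binomial with parameters $N-2$ and $S$, so that
\[
E\frac{N-1}{n_2-1}=\frac{1-(1-S)^{N-1}}S,\qquad E\frac{N-1}{n_2(n_2-1)}\le\min\Big(\frac1S,\frac1{NS^2}\Big)=\frac{\epsilon(t)}S.
\]
Moreover, $(1-S)^{N-1}\le\epsilon(t)$, because $NS(1-S)^{N-1}$ is a binomial probability. Therefore
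\[
\Big|E\frac{N-1}{n_2}-\frac1S\Big|\le\frac{2\epsilon(t)}S,\qquad E\frac{N-1}{n_2^2}\le\frac{\epsilon(t)}S.
\]
Given also $n_2$, Lemma~\ref{lem:taylor}(ii) applies to $\dot k$ with two fixed points. It follows that
\[
\left|E\Big\{\frac{N-1}{n_2}\dot k(X_2,\xi_1(t);\hat Q_2)\,\Big|\,O_1,O_2\Big\}-\frac{\dot k(X_2,\xi_1(t);Q_t)}{S}\right|\le\frac{C\epsilon(t)}S.
\]
Multiplying by $\delta_2I_{12}$ and integrating over $O_2$ proves (\ref{eq:gbias}). By Lemma~\ref{lem:moments}(i) and (ii), $N$ times the second moment of its right side is at most $CL$. Hence $E\Gamma^2\le CL$.

Finally, $R-R^{-l}=(U-U^{-l}-\hat g_l)+(\hat g_l-g_l)$. By Lemma~\ref{lem:delete},
\begin{align}
\sum_lE|R-R^{-l}|^2\le CE\sum_lb_{ll}^2+2E\Gamma^2\le CL, \label{eq:Rstable}
\end{align}
and (\ref{eq:ES}) gives $E|R-E(R)|^2\le CL$. \hfill$\Box$

\vspace{.1in}
\noindent\textbf{Proof of Proposition~\ref{pro:main}.}
If $\eta>1$, all claims hold with $\mathcal E$ empty. Assume that $\eta\le1$, so that $m\ge1$. Functions without an argument $\beta$ are evaluated at $\bar\beta$. Let $H_0=H/\pi$, $G_0=G/\pi$, and $A=m^{-1/2}\sum_ig_i$. The norms of $H_0$, $H_0^{-1}$, and $G_0$ are at most $C$. Since $E(g_i)=0$, Lemma~\ref{lem:moments}(iii) gives $E|A|^4\le C$.

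\emph{Step 1: a variable dominating all errors.} As in Shao \& Zhang (2022), we work with an upper bound for the nonlinear part of the statistic. Define
\[
M=1+|A|+|R|+\hat L+\Gamma+m^{-1/2}\Big\{|\hat H-NH|+\Big|\sum_ig_i^{\otimes2}-NG\Big|+|\hat m-m|\Big\}.
\]
Define $M^{-l}$ and $A^{-l}$ by omitting individual $l$ while keeping the constants $m$, $NH$, and $NG$. We claim that
\begin{align}
E(M^2)\le C(1+L)^2,\qquad\sum_lE(M-M^{-l})^2\le C(1+L). \label{eq:M}
\end{align}
By Lemma~\ref{lem:delete}, $\sum_lE|\hat L-\hat L^{-l}|^2\le CL$ and $\sum_lE|\hat H-\hat H^{-l}|^2\le Cm$. The triangle inequality for the Euclidean norm gives
\[
\sum_l(\Gamma-\Gamma^{-l})^2\le\sum_l\Big\{|\hat g_l-g_l|^2+\sum_{i\ne l}|\hat g_i-\hat g_i^{-l}|^2\Big\}\le\Gamma^2+C\hat L.
\]
The three sums of independent terms in $M$ change by at most $m^{-1/2}(|g_l|+|g_l|^2+\delta_l)$. With (\ref{eq:Rstable}) and Lemma~\ref{lem:moments}(iii), this proves the second bound in (\ref{eq:M}). For the first, (\ref{eq:ES}) gives $E(\hat L^2)\le L^2+CL$ and $E|\hat H-E\hat H|^2\le Cm$. The argument for (\ref{eq:bias}), applied to $\partial k$, gives $|E\hat H-NH|\le CL$. The other terms are bounded by Proposition~\ref{pro:linear} and Lemma~\ref{lem:moments}(iii).

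Let $\mathcal E=\{M\le c_0\sqrt m\}$, where $c_0\in(0,1]$ will be chosen depending only on $(q,B,K)$. Then $P(\mathcal E^c)\le C\eta^2$ by (\ref{eq:M}). On $\mathcal E$ we have $\hat m\le2m$ and $\sum_i|g_i|^2\le Cm$. Steps 2 and 3 take place on $\mathcal E$.

\emph{Step 2: the point estimator.} For $|h|\le1$, a Taylor expansion gives
\[
U^*(\bar\beta+h)=\sqrt m\,A-mH_0h+e(h),\qquad|e(h)|\le C(M+\sqrt m\,M|h|+m|h|^2).
\]
The zeros correspond to the fixed points of the continuous map $\Psi(h)=H_0^{-1}\{\sqrt m\,A+e(h)\}/m$. For a constant $C_1\ge1$ not depending on $c_0$,
\[
|\Psi(h)|\le C_1\{(|A|+c_0)/\sqrt m+c_0|h|+|h|^2\}.
\]
Take $r_0=1/(4C_1)$ and $c_0\le r_0/(16C_1)$. Since $|A|\le c_0\sqrt m$, for $|h|\le r_0$ we have
\[
|\Psi(h)|\le C_1(|A|+c_0)/\sqrt m+|h|/2\le r_0/8+|h|/2.
\]
Brouwer's theorem gives a fixed point in this ball. Every fixed point in the ball satisfies $|h|\le r_0/4$ and $|h|\le C(1+|A|)/\sqrt m$. This proves (i). Inserting the last bound into $e(h)$, and using $1+|A|\le M$, gives
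\begin{align}
|\sqrt m\,(\hat\beta-\bar\beta)-H_0^{-1}A|\le CM(1+|A|)/\sqrt m. \label{eq:expand}
\end{align}

\emph{Step 3: the variance estimator.} We have $|\hat\beta-\bar\beta|\le CM/\sqrt m$. By Lemma~\ref{lem:delete},
\[
|\hat H(\hat\beta)/m-H_0|\le\frac{CM}{\sqrt m},\qquad\Big\{\sum_i|\hat g_i(\hat\beta)-g_i|^2\Big\}^{1/2}\le\Gamma+C\hat m^{1/2}|\hat\beta-\bar\beta|\le CM.
\]
The Cauchy--Schwarz inequality yields $|\hat G(\hat\beta)-\sum_ig_i^{\otimes2}|\le CM(\sqrt m+M)$, and hence $|\hat G(\hat\beta)/m-G_0|\le CM/\sqrt m$. Note that $mV=H_0^{-1}G_0H_0^{-\T}$. For sufficiently small $c_0$, the matrix $\hat H(\hat\beta)$ is invertible and
\begin{align}
m|\hat V-V|\le CM/\sqrt m. \label{eq:Vhat}
\end{align}
Part (ii) follows by taking expectations in (\ref{eq:expand}) and (\ref{eq:Vhat}) and using (\ref{eq:M}).

\emph{Step 4: normal approximation.} Under the condition in (iii), the eigenvalues of $mV$ lie in $[1/C,C]$. For $|c|=1$, let $T$ be the Wald statistic, and let
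\[
W=\frac{c^\T H_0^{-1}A}{(m\,c^\T Vc)^{1/2}}=\sum_l\zeta_l,\qquad|\zeta_l|\le\frac{C|g_l|}{\sqrt m},\qquad\sum_lE\zeta_l^2=1.
\]
For sufficiently small $c_0$, (\ref{eq:expand}) and (\ref{eq:Vhat}) imply that $|T-W|\le\Delta$ on $\mathcal E$, where $\Delta=C_2M(1+|A|)/\sqrt m$ for a constant $C_2$. Consequently,
\[
P(W+\Delta\le z)-P(\mathcal E^c)\le P(T\le z)\le P(W-\Delta\le z)+P(\mathcal E^c).
\]
Apply (\ref{eq:CS}) to $\pm\Delta$ and $\pm\Delta_l$, where $\Delta_l=C_2M^{-l}(1+|A^{-l}|)/\sqrt m$. First, $\sum_lE|\zeta_l|^3\le C/\sqrt m$. Second,
\[
E|W\Delta|\le Cm^{-1/2}\{E(M^2)\,E(1+|A|)^4\}^{1/2}\le C\eta.
\]
Third,
\[
\sqrt m\sum_lE|\zeta_l(\Delta-\Delta_l)|\le C\sum_lE\{|\zeta_l|(1+|A|)|M-M^{-l}|\}+\frac Cm\sum_lE(|g_l|^2M^{-l}).
\]
The last term is at most $C(1+L)$, because $M^{-l}$ is independent of $g_l$ and $E(M^{-l})\le C(1+L)$ by (\ref{eq:M}). The preceding sum is at most
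\[
\Big[E\Big\{(1+|A|)^2\sum_l\zeta_l^2\Big\}\Big]^{1/2}\Big\{\sum_lE(M-M^{-l})^2\Big\}^{1/2}\le C(1+L)^{1/2},
\]
where we used $E|A|^4\le C$ and $E(\sum_l\zeta_l^2)^2\le1+C/m$. Thus the right side of (\ref{eq:CS}) is at most $C\eta$. Since $P(\mathcal E^c)\le C\eta^2\le C\eta$, this proves (iii). \hfill$\Box$

\vspace{.1in}
\noindent\textbf{Proof of Corollaries~\ref{cor:two-sample} and \ref{cor:exact}.}
Give each individual a case weight, both in the sum (\ref{eq:U}) and in the measures $\hat Q_j$. At unit weights, the derivative of $\hat Q_j$ in the $i$th weight is $I_{ij}\{[\xi_i(Y_j)]-\hat Q_j\}/n_j$. Hence $\hat g_i$ is the derivative of $U$ in that weight.

For two samples, consider the table at one event time $t$, with group sizes $N_1,N_2$, observed proportions $\hat p_{zy}$, and $\psi=\exp\{x^\T(t)\beta\}$. Its contribution to $U$ is $x(t)N_1N_2/(N_1\psi+N_2)$, multiplied by $\hat p_{11}-\psi\hat p_{21}$ for BP and by $\hat p_{11}\hat p_{22}-\psi\hat p_{12}\hat p_{21}$ for wMH. Let $I_z$ and $I_{z1}$ indicate that individual $i$ is at risk, and has an event, in group $z$ at time $t$. The derivative of $\hat p_{z1}$ is $(I_{z1}-\hat p_{z1}I_z)/N_z$. That of $N_1N_2/(N_1\psi+N_2)$ is $(N_2^2I_1+\psi N_1^2I_2)/(N_1\psi+N_2)^2$. The product rule gives the three terms of $\hat h_j$ and $\hat g_j$ in Tan (2019, Section 3.2). A table with an empty group contributes 0. The outer matrices of the sandwiches agree, both being negative derivatives of $U$. This proves Corollary~\ref{cor:two-sample}.

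For LR, the contribution at $t$ is the weighted sum of $(D_l-\hat p_l)X_l$ over the risk set, subject to the weighted sum of $D_l-\hat p_l$ being 0. Differentiating the constraint shows that the logit of $\alpha$ has derivative $(D_i-\hat p_i)/\sum_l\hat p_l(1-\hat p_l)$ in the $i$th weight and $-\bar X^\T(t)$ in $\beta$. The formulas for $\hat g_i$ and $\hat H$ follow. By (\ref{eq:CML-LR}) and Remark~\ref{rem:roots}, Proposition~\ref{pro:main} applies to both estimators with the same $\bar\beta$ and $g$, and its part (ii) bounds their difference.

Finally, under Cox's model with coefficient $\beta^*$ and baseline measure $\Lambda_0$, the distribution of $(Y,X(Y))$ on $\{\delta=1\}$ is $S(t)v(x)Q_t(\dif x)\Lambda_0(\dif t)$, where $v$ is evaluated at $\beta^*$ and $\alpha=\Lambda_0(\{t\})$. This value of $\alpha$ solves $Q_t(\alpha v)=Q_t(D)$. Hence $u(\beta^*)=\int S(t)Q_t(vk^{\rm LR})\Lambda_0(\dif t)=0$. The function $u$ is the pointwise limit of $E(U)/N$ as the sample size grows, by (\ref{eq:bias}) and (\ref{eq:L}), and so is monotone like $U$. Its zero $\bar\beta$ is therefore unique, $H$ being nonsingular. \hfill$\Box$

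\vspace{.1in}
\noindent\textbf{Proof of Proposition~\ref{pro:sharp}.}
Under $Q_t$, the covariate has mean 0 and variance 1. At $\beta=0$, the BP kernel is $x-Q(X)$. Hence $u(0)=E(\delta X)=0$, $H=\pi=1/2-\tau$, and $g(O)=X\{\delta-\Lambda(Y)\}$. Since $\Lambda$ is continuous, $E\Lambda^2(Y)=2\int\Lambda\,\dif F=2E\{\delta\Lambda(Y)\}$, and so $G=\pi$. Thus the conditions hold with $B=1$.

Let $\ell(t)=(1-t^N)/(1-t)$. By (\ref{eq:recip}),
\[
L=\frac12\int_\tau^{1-\tau}\ell(t)\,\dif t=\frac12\log\min(N,1/\tau)+O(1).
\]
For $i\ne1$, $X_i$ has conditional mean 0 given $O_1$ and all the observed times. Therefore
\[
E(R)=E\{U(0)\}=NE\{\delta_1X_1(1-1/n_1)\}=\frac14\int_{1/2}^{1-\tau}\ell-\frac14\int_\tau^{1/2}\ell=\frac L2-\frac12\int_\tau^{1/2}\ell,
\]
and the last integral is at most $\log2$.

Apply (\ref{eq:CS}) with $W=m^{-1/2}\sum_ig_i$, $\Delta=m^{-1/2}\{R-E(R)\}$, and $\Delta_l=m^{-1/2}\{R^{-l}-E(R)\}$. By Proposition~\ref{pro:linear}, (\ref{eq:Rstable}), and the Cauchy--Schwarz inequality,
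\[
\big|P\{U(0)\le0\}-\Phi\{-E(R)/\sqrt m\}\big|\le C(1+\sqrt L)/\sqrt m.
\]
The function $U$ is nonincreasing, and on $\mathcal E$ it has a zero and a negative derivative at 0. Hence the events $\{\hat\beta\le0\}$ and $\{U(0)\le0\}$ agree on $\mathcal E$. By (\ref{eq:L}), both $P(\mathcal E^c)\le C\eta^2$ and the error in linearizing $\Phi$ at 0 are $O(m^{-1/2})$. This gives the stated expansion. \hfill$\Box$

\vspace{.1in}
\noindent\textbf{Proof of Proposition~\ref{pro:efficient}.}
Evaluate all functions at $\gamma^*$. Under (\ref{eq:pr-model}), the distribution of $(Y,X(Y))$ on $\{\delta=1\}$ is $S(t)w(x)Q_t(\dif x)\Lambda_0(\dif t)$. For a centered kernel, this gives $u(\gamma^*)=0$. Differentiating $Q(wk)=0$ toward the point mass at $\xi=(D,x)$, and in $\beta$, gives
\[
Q\{w\,\dot k(X,\xi;Q)\}=-w(x)k(x;Q),\qquad Q(w\,\partial k)=-Q(wkX^\T).
\]
Substitution into the definitions of $g$ and $H$ yields
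\[
g(O)=\int k(X(t);Q_t)\,\mathsf M(\dif t),\qquad H=\int S(t)\,Q_t(wkX^\T)\,\Lambda_0(\dif t),
\]
where $\mathsf M(t)=\delta1\{Y\le t\}-\int_{s\le\min(t,Y)}w_s\Lambda_0(\dif s)$. This is the usual counting process martingale, with predictable variation measure $1\{Y\ge t\}w_t(1-p_t)\Lambda_0(\dif t)$.

Since $Q_t(D)=Q_t(w)\Lambda_0(\{t\})$, the rBP kernel at $Q_t$ equals $\{X(t)-\bar x_t\}/(1-p_t)$. Denote its influence function by $g_*$. For any regular centered kernel,
\[
E(g\,g_*^\T)=\int S(t)\,Q_t\{wk(X-\bar x_t)^\T\}\,\Lambda_0(\dif t)=H.
\]
Taking $g=g_*$ gives $H=G=\mathcal I$ for rBP. For another kernel, $\mathcal Ic=0$ implies $c^\T g_*=0$ and hence $Hc=0$. Thus $\mathcal I$ is nonsingular when $H$ is, and
\[
H^{-1}GH^{-\T}-\mathcal I^{-1}=\var(H^{-1}g-\mathcal I^{-1}g_*)\ge0. \tag*{$\Box$}
\]

\end{document}
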